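\documentclass[]{spie}
\usepackage[]{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\wT}{\widetilde{T}}
\def\minim{\mathop{\hbox{minimize}}}
\newtheorem{theorembf}[theorem]{\textbf{Theorem}}
\newtheorem{lemmabf}[theorem]{\textbf{Lemma}}
\newtheorem{propbf}[theorem]{\textbf{Proposition}}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The accuracy of support estimates drawn from {\LARGE$\ell_1$} minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far down the ranked coefficients of a compressible signal $\ell_1$ minimization can see. For $n$ Gaussian measurements of any fixed signal in $\R^N$, we compute the exact distribution of the weighted $\ell_1$ minimizer. We deduce an entrywise error bound and a sharp threshold for a set of indices to appear among the largest entries of the $\ell_1$ minimizer. For coefficients that decay like $j^{-p}$, $p>1/2$, and $N$ a power of $n$, we show that the $k$ largest entries form a support estimate of asymptotic accuracy $\min(1,K/k)$, where $K=(1-\frac1{2p})\,n/(2\log(N/n))$. We also locate the first coefficient that is missed. Finally, we prove that repeated weighted $\ell_1$ minimization with the same measurements increases $K$ according to an explicit linear recursion. With small weights, the total gain approaches the factor $2p$.
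\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
The transform coefficients of audio signals and images are rarely zero. They decay gradually, and it is often as useful to know where the large ones are as to know their values.

In compressed sensing \cite{Donoho,CRT}, a signal $x\in\R^N$ is observed through $y=Ax$, where $A$ is an $n\times N$ matrix with $n<N$. It is estimated by the solution $x^*$ of
\begin{equation}\label{eq:L1}
\minim_{u\in\R^N}\ \|u\|_1\ \text{ subject to }\ Au=y.
\end{equation}
Knowledge about the positions of the large coefficients can be exploited by using the solution $x^\#$ of
\begin{equation}\label{eq:wL1}
\minim_{u\in\R^N}\ \|u\|_{1,\w}:=\sum_j\w_j|u(j)|\ \text{ subject to }\ Au=y,
\end{equation}
with weights $\w_j\in(0,1]$ that are small on one or more support estimates. The guarantees for \eqref{eq:wL1} take the accuracies of these estimates as an input \cite{FMSY,MY,NSW,ChenLi}.

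Mansour and Y{\i}lmaz \cite{MY} proposed to take the support estimate from the largest entries of $x^*$. They proved that it contains every coefficient that exceeds a multiple of the $\ell_1$ norm of the tail of $x$. They left open why the estimate is accurate in experiments with much slower decay, and whether a subsequent weighted problem improves it. Improvements have been established under conditions of fast decay \cite{SDRL1,WangYin}, and for exactly sparse signals slightly above the $\ell_1$ recovery threshold \cite{KXAH}.

For Gaussian matrices, much is known about averages over the coordinates. When $n$ and $N$ are proportional, the empirical distribution of an $\ell_1$-based estimate is close to that of a soft-thresholded noisy copy of $x$ \cite{BM,MM,LiWei}. When $N\gg n$, there are tight bounds on the $\ell_2$ error of \eqref{eq:L1} with noisy data \cite{WDY,KurPathak}. Such statements allow a small fraction of the coordinates to be wrong, so they do not decide whether every index of a given set is found. Results on individual coordinates are available for the Lasso with a tuned penalty \cite{Wainwright,JM} and for message passing \cite{BHX}. They do not cover \eqref{eq:L1} for compressible signals, where the selected columns form a square, badly conditioned matrix.

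In this paper we ask: \emph{down to which rank does $\ell_1$ minimization identify the coefficients of a signal, and how much further does reweighting reach?} Section~\ref{sec:background} recalls what the known error bounds give. In Section~\ref{sec:main} we find the distribution of $x^\#$ for Gaussian $A$, and use it to derive conditions for partial support recovery. We then answer both parts of the question for power-law signals, with exact constants. The main proofs are in the appendices.

\section{Support estimates from $\ell_1$ and $\ell_2$ error bounds}
\label{sec:background}
We write $x(j)$ for the entries of $x$, $x_I$ for its restriction to a set $I$, and $x_k$ for its best $k$-term approximation. Let $T_0=\supp(x_k)$ and $\wT_k=\supp(x^*_k)$. The \emph{accuracy} of $\wT_k$ is $\alpha_k=|\wT_k\cap T_0|/k$. Its \emph{depth} $s_k$ is the largest $s\le k$ with $\supp(x_s)\subseteq\wT_k$.

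\subsection{Known conditions}

\begin{propbf}[Mansour, Y{\i}lmaz \cite{MY}]\label{prop:MY}
Suppose that $\|h\|_1\le c_0\|h_{T^c}\|_1$ whenever $Ah=0$ and $|T|=k$, where $c_0<2$. Let $S=\supp(x_s)$ with $s\le k$. Then $S\subseteq\wT_k$ provided that
\begin{equation}\label{eq:MY}
\min_{j\in S}|x(j)|\ge\frac{2+c_0}{2-c_0}\,\|x_{T_0^c}\|_1.
\end{equation}
\end{propbf}

For one fixed signal and a Gaussian matrix, the tail can be measured in $\ell_2$. We quote this result in the form given in Chapter 11 of [\citenum{FR}].

\begin{theorembf}[Wojtaszczyk \cite{Woj}]\label{thm:Woj}
There are absolute constants $c_1,c_2,c_3,C>0$ with the following property. Let $x\in\R^N$ be fixed, let $A$ be Gaussian, and let $N\ge c_2n$ and $k\le c_3n/\log(eN/n)$. Then $\|x^*-x\|_2\le C\|x_{T_0^c}\|_2$ with probability at least $1-5e^{-c_1n}$.
\end{theorembf}

\begin{rem}\label{rem:known}
Any error bound gives a support guarantee, because
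\begin{equation}\label{eq:gap}
|x(j)|>\|x_{T_0^c}\|_\infty+2\|x^*-x\|_\infty\quad\Longrightarrow\quad j\in\wT_k.
\end{equation}
Indeed, $|x^*(j)|$ then exceeds $|x^*(i)|$ for all $i\notin T_0$. For $|x(j)|=j^{-p}$, Proposition~\ref{prop:MY} guarantees a depth of order $k^{1-1/p}$ when $p>1$. Theorem~\ref{thm:Woj} and \eqref{eq:gap} raise this to $k^{1-1/(2p)}$ when $p>1/2$. Both are a vanishing fraction of $k$.
\end{rem}

\subsection{Gaussian measurements and certificates}
From now on, $A$ has independent standard Gaussian entries and $x$ is fixed. The weights are also fixed, except in Section~\ref{sec:reweight}. By linear programming duality, a feasible $u$ solves \eqref{eq:wL1} if and only if it has a \emph{certificate}. This is a vector $v$ in the row space of $A$ with $|v(j)|\le\w_j$ and $v(j)u(j)=\w_j|u(j)|$ for all $j$. The following facts are standard.

\begin{lemmabf}\label{lem:generic}
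Almost surely, $x^\#$ is unique and has at most $n$ nonzero entries. If $x^\#\ne x$, then its support $I$ has exactly $n$ elements, its certificate $v$ is unique, and $|v(j)|<\w_j$ for $j\notin I$.
\end{lemmabf}

\noindent\emph{Proof.} Almost surely, any $n$ columns of $A$ are independent, and no vector in the row space has $|v(j)|=\w_j$ at $n+1$ indices. A certificate for one minimizer certifies all of them. Hence all minimizers are supported in one set $I$ of size $n$, and they coincide. If $x^\#\ne x$, then $x_{I^c}\ne0$. Almost surely, for every such $I$ the vector $x_I+A_I^{-1}A_{I^c}x_{I^c}$ has no zero entry. This vector is $x^\#_I$. Its signs determine $v_I$, and therefore $v$. \hfill$\square$

\section{Support estimates from Gaussian measurements}
\label{sec:main}
We first describe the minimizer exactly. We then study its largest entries, for general signals and for power laws, and finally feed these entries back as weighting sets.

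\subsection{The distribution of the minimizer}
Let $h=x^\#-x$ and $d=N-n$. Once the support $I$ and the signs of $x^\#$ are known, so are $h_{I^c}$ and $v_I$. The remaining coordinates $(h_I,v_{I^c})$ satisfy the linear equation $\langle h,v\rangle=0$. We write $\delta(\langle h,v\rangle)\,dh_I\,dv_{I^c}$ for Lebesgue measure on this hyperplane, divided by the norm of the linear form that defines it.

\begin{theorembf}\label{thm:law}
Let $|I|=n$, $x_{I^c}\neq0$ and $\varsigma\in\{-1,1\}^I$. On the event that $x^\#$ has support $I$ and signs $\varsigma$, the distribution of $(h_I,v_{I^c})$ is
\begin{equation}\label{eq:law}
\frac{\Gamma(\frac{n+1}2)\Gamma(\frac{d+1}2)}{\pi^{N/2}}\cdot
\frac{\|x_{I^c}\|_2^2\|\w_I\|_2^2+\langle x_{I^c},v_{I^c}\rangle^2}{\|h\|_2^{n+1}\,\|v\|_2^{d+1}}\ \delta(\langle h,v\rangle)\,dh_I\,dv_{I^c},
\end{equation}
restricted to the region where $\varsigma_j(x(j)+h(j))>0$ for $j\in I$ and $|v(j)|<\w_j$ for $j\notin I$.
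\end{theorembf}

Working with one face of the $\ell_1$ ball at a time is in the spirit of Donoho and Tanner \cite{DT}, who computed the probability of exact recovery. Formula \eqref{eq:law} describes the output when recovery is not exact.

Let $\soft(a,t)=\mathrm{sign}(a)(|a|-t)_+$, applied entrywise to vectors. Let $\chi$ be a chi variable with $d+1$ degrees of freedom, independent of $A$. When $x^\#\ne x$, define
\begin{equation}\label{eq:defg}
\sigma=\frac{\|h\|_2}{\sqrt n},\qquad\theta=\frac{\chi}{\|v\|_2},\qquad\tau=\sigma\theta,\qquad g=\frac h\sigma+\theta v.
\end{equation}

\begin{propbf}\label{prop:soft}
If $x^\#\neq x$, then $x^\#=\soft(x+\sigma g,\tau\w)$. Moreover, if $\gamma$ is a standard Gaussian vector in $\R^N$, then for every Borel set $E$
\begin{equation}\label{eq:dom}
\Prob(x^\#\ne x,\ g\in E)\le4\sqrt n\ \Prob(\gamma\in E).
\end{equation}
\end{propbf}

Both statements are proved in Appendix~\ref{app:law}.

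\subsection{Partial support recovery for general signals}
The first consequence is that the error cannot concentrate on a few coordinates.

\begin{theorembf}\label{thm:entry}
Let $x\in\R^N$ be arbitrary and $1\le n<N$. Let $\bar\w$ be the root mean square of the $n$ smallest weights. With probability at least $1-1/N$,
\begin{equation}\label{eq:entry}
|x^\#(j)-x(j)|\le4\Big(1+\frac{\w_j}{\bar\w}\Big)\sqrt{\frac{\log N}{n}}\ \|x^\#-x\|_2\qquad\text{for all }j.
\end{equation}
In particular, under the hypotheses of Theorem~\ref{thm:Woj}, a set $S$ is contained in $\wT_k$ with probability at least $1-1/N-5e^{-c_1n}$ provided that
\begin{equation}\label{eq:mild}
\min_{j\in S}|x(j)|>\|x_{T_0^c}\|_\infty+16C\sqrt{\frac{\log N}n}\,\|x_{T_0^c}\|_2.
\end{equation}
\end{theorembf}

The proof is in Appendix~\ref{app:entry}.

\begin{rem}
For a power law with $p>1/2$ and $n\gtrsim k\log N$, condition \eqref{eq:mild} gives a depth proportional to $k$. The underlying bound $\|x^*-x\|_\infty\lesssim k^{-1/2}\|x-x_k\|_2$ is the guarantee for which CountSketch \cite{CCF} was designed, with the same order of measurements.
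\end{rem}

\begin{rem}
When $\log N\ll n\le N/2$, no matrix satisfies \eqref{eq:entry} with unit weights for all signals at once. The argument is that of Cohen, Dahmen and DeVore \cite{CDD}. Some coordinate vector has a projection $x$ on the null space with $\|x\|_2^2\ge1-n/N$. For this signal, $x^*=0$ and $\|h\|_\infty\ge\sqrt{1-n/N}\,\|h\|_2$.
\end{rem}

To obtain sharp constants, we let $n\to\infty$ with $N/n\to\infty$ and $\log N=o(n)$. The signal may depend on $n$. We write $X\sim Y$ if $X/Y\to1$ in probability, and we set
$$
L=\log(N/n),\qquad\theta_*=\sqrt{2L},\qquad k_*=\frac n{2L},\qquad F_\w(t)=\sum_j\min\Big(\frac{x(j)^2}{t^2},\,\w_j^2\Big).
$$
To first order, $k_*$ is the sparsity up to which \eqref{eq:L1} recovers a fixed signal exactly \cite{DT}. The next result shows how this capacity is spent on a signal that is not recovered exactly.

\begin{propbf}\label{prop:level}
Let $b_n=o(n)$ and $\eta>0$. There is $c>0$ such that the following holds for all large $n$, every $x$, and every $\w$ with at most $b_n$ entries different from $1$. Outside an event of probability $e^{-cn}$, either $x^\#=x$ or
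$$
|\theta/\theta_*-1|\le\eta,\qquad|F_\w(\tau)/k_*-1|\le\eta,\qquad\|x^\#-\soft(x,\tau\w)\|_2^2\le\eta\,k_*\tau^2.
$$
\end{propbf}

\begin{defn}\label{def:regular}
Let $x$ have more than $n$ nonzero entries. Its \emph{level} $\tau_*$ is the unique solution of
$$
\sum_j\min\big(x(j)^2/\tau_*^2,\,1\big)=k_*.
$$
We call $x$ \emph{regular} if, for a constant $c\in(0,1)$ independent of $n$, at most $(1-c)k_*$ of its entries exceed $(1-c)\tau_*$ in magnitude.
\end{defn}

Regularity ensures that a fixed share of the sum comes from small entries. It prescribes no rate of decay.

\begin{theorembf}\label{thm:sharp}
Let $x$ be regular and fix $\eta\in(0,1)$. Let $S$ be a set of $s$ indices, where $\log s/\log\log n\to\infty$, and define
\begin{equation}\label{eq:taus}
\tau_s=\tau_*\left(1+\sqrt{\frac{\log s}{\log(N/n)}}\right).
\end{equation}
The following statements hold with probability tending to one.
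\begin{enumerate}
\item[(a)] If $\min_{j\in S}|x(j)|\ge(1+\eta)\tau_s$, then $S\subseteq\wT_k$ for every $k\ge k_*$, and $x^*$ has the signs of $x$ on $S$.
\item[(b)] If $\max_{j\in S}|x(j)|\le(1-\eta)\tau_s$, then $x^*$ vanishes at some index of $S$, so that $S\not\subseteq\wT_k$ for every $k$.
\end{enumerate}
\end{theorembf}

Proposition~\ref{prop:level} is proved in Appendix~\ref{app:entry} and Theorem~\ref{thm:sharp} in Appendix~\ref{app:sharp}.

\begin{rem}
The threshold \eqref{eq:taus} has the shape of the boundary for exact variable selection in white noise \cite{BNST}. Here the measurements are noiseless, and the noise is produced by the unrecovered part of $x$. The factor $\sqrt n$ in \eqref{eq:dom} is too large to give the correct constant in part (a). We remove it by a rotation argument.
\end{rem}

\subsection{Power-law signals}\label{sec:power}
We now take the motivating example of [\citenum{MY}], with a wider range of exponents. Let $|x(j)|=j^{-p}$ with $p>1/2$ and arbitrary signs, and suppose that $\log N/\log n\to\beta\in(1,\infty)$. Define
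$$
K=\Big(1-\frac1{2p}\Big)\frac{n}{2\log(N/n)},\qquad\lambda=\frac1{\sqrt{\beta-1}}.
$$

\begin{theorembf}\label{thm:power}
Let $k=k(n)$ satisfy $1\le k\le n$.
\begin{enumerate}
\item[(a)] The accuracy of $\wT_k$ satisfies $\alpha_k\sim\min(1,K/k)$.
\item[(b)] The depth of $\wT_k$ satisfies $s_k\sim\big(\min(k,K)^{-p}+\lambda K^{-p}\big)^{-1/p}$.
\item[(c)] Suppose that $k=o(K)$, and let $\Delta_k=(k/K)^p/(2p\sqrt{\pi L})$. If $k\Delta_k\to0$, then $\wT_k=T_0$ with probability tending to one. If $k\Delta_k\to\infty$, then $1-\alpha_k\sim\Delta_k$.
\end{enumerate}
\end{theorembf}

The proof is in Appendix~\ref{app:power}.

\begin{rem}
The estimate $\wT_k$ is exact until $k$ reaches the order $(K^p\sqrt L)^{1/(p+1)}$. While $k=o(K)$, its error rate then grows like $k^p$. This confirms the suggestion in [\citenum{MY}] that shorter estimates are more accurate. Beyond $k=K$, almost every added index is wrong. The accuracy falls to $50\%$, the critical value in [\citenum{FMSY}], at $k=2K$.
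\end{rem}

\subsection{Improving the estimate with multiple weighting sets}\label{sec:reweight}
We keep the setting of Section~\ref{sec:power}. Fix weights $\omega_1,\dots,\omega_m\in(0,1]$ and proportions $\rho_1,\dots,\rho_m>0$ with sum $1$. Assume that $\omega^2:=\sum_i\rho_i\omega_i^2<1$, and define
\begin{equation}\label{eq:recursion}
K_0=K,\qquad K_{r+1}=\Big(1-\frac1{2p}\Big)\big(k_*+(1-\omega^2)K_r\big).
\end{equation}
Start from $x^{(0)}=x^*$. Given $x^{(r)}$, split the indices of its $\lfloor K_r\rfloor$ largest entries into $m$ sets of sizes $\rho_iK_r+O(1)$, by rank or by any other rule. Give the $i$th set the weight $\omega_i$, and give all other indices the weight $1$. Let $x^{(r+1)}$ solve \eqref{eq:wL1} with these weights and with the \emph{same} $A$ and $y$.

\begin{theorembf}\label{thm:reweight}
For every fixed $r\ge1$ and every $k=k(n)$ with $K_{r-1}\le k\le n$,
$$
\frac{|\supp(x^{(r)}_k)\cap T_0|}{k}\sim\min\Big(1,\frac{K_r}k\Big)\qquad\text{and}\qquad\|x^{(r)}-x\|_2^2\sim k_*K_r^{-2p}.
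$$
\end{theorembf}

The proof is in Appendix~\ref{app:power}.

\begin{rem}
Every round improves the support estimate, since
$$
K_r=K(1+q+\dots+q^r),\qquad q=(1-\omega^2)\Big(1-\frac1{2p}\Big).
$$
The weighting sets enter only through the mean square weight $\omega^2$. As $\omega\to0$ and $r\to\infty$, the ratio $K_r/K$ tends to $2p$, and the squared error is divided by $(2p)^{2p}$. For the value $p=1.3$ used in [\citenum{MY}] and small weights, one round gives $K_1\approx1.62K$, and the limit is $2.6K$.
\end{rem}

\section{Conclusion}
We determined which coefficients of a compressible signal are identified by $\ell_1$ minimization from Gaussian measurements. The $\ell_1$ tail in \eqref{eq:MY} can be replaced by the quantity in \eqref{eq:mild}, and for regular signals the sharp threshold is \eqref{eq:taus}. For power laws, we found the accuracy and the depth of the support estimate, and the gain from each round of reweighting. For a fixed signal and noiseless Gaussian measurements, this answers the two questions left open in [\citenum{MY}]. The sharp constants are asymptotic, and we have not estimated the rate of convergence. Noisy measurements, structured matrices, and feedback of estimates longer than $K_r$ remain to be studied.

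\appendix
\section{Proof of Theorem \ref{thm:law} and Proposition \ref{prop:soft}}\label{app:law}
Fix $I$ and $\varsigma$, and put
$$
u=x_{I^c},\qquad b=(\varsigma_j\w_j)_{j\in I},\qquad M=A_I^{-1}A_{I^c},\qquad\xi=Mu,\qquad\zeta=M^Tb.
$$
The only null vector equal to $-u$ on $I^c$ is $h=(\xi,-u)$. The only vector of the row space equal to $b$ on $I$ is $v=(b,\zeta)$. By Lemma~\ref{lem:generic}, up to a null set, $x^\#$ has support $I$ and signs $\varsigma$ exactly when $(\xi,\zeta)$ lies in the region named in the theorem. So it suffices to find the law of $(\xi,\zeta)$. Write
$$
q=\langle b,\xi\rangle=\langle u,\zeta\rangle,\qquad J=\|u\|_2^2\|b\|_2^2+q^2.
$$

\subsection*{The density}
The law of $M$ is invariant under orthogonal maps on both sides. We may therefore assume that $u$ and $b$ are positive multiples of the first coordinate vectors. Then $\xi/\|u\|_2=(t,\xi')$ is the first column of $M$ and $\zeta/\|b\|_2=(t,\zeta')$ is its first row, where $t=M_{11}=q/(\|u\|_2\|b\|_2)$. Let
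$$
f_l(z)=\Gamma(\tfrac{l+1}2)\,\pi^{-(l+1)/2}(1+\|z\|_2^2)^{-(l+1)/2}
$$
be the Cauchy density on $\R^l$. It is the density of a standard Gaussian vector divided by an independent standard Gaussian scalar.

Write $A_I=[a,B]$ and let $a'$ be the first column of $A_{I^c}$. Let $P$ be the orthogonal projection on the range of $B$, and let $e$ be a unit normal to this range, chosen as a function of $B$. The vector $(t,\xi',-1)$ spans the null space of $[A_I,a']$, which is a uniformly random line. So the first column has density $f_n$. The first row equals $e^TA_{I^c}/e^Ta$. It has density $f_d$ and is independent of $(B,Pa,Pa')$.

Since $B\xi'=Pa'-tPa$, the vector $\xi'$ is a function of $t$ and $(B,Pa,Pa')$. Hence $\xi'$ and $\zeta'$ are conditionally independent given $t$, and $(t,\xi',\zeta')$ has density
$$
\frac{f_n(t,\xi')f_d(t,\zeta')}{f_1(t)}
=\frac{\Gamma(\frac{n+1}2)\Gamma(\frac{d+1}2)}{\pi^{N/2}}\,(1+t^2)\,\frac{\|u\|_2^{n+1}\|b\|_2^{d+1}}{\|h\|_2^{n+1}\|v\|_2^{d+1}}.
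$$
Finally, $\delta(\langle h,v\rangle)\,d\xi\,d\zeta=\|u\|_2^{n-1}\|b\|_2^{d-1}\,dt\,d\xi'\,d\zeta'$ and $(1+t^2)\|u\|_2^2\|b\|_2^2=J$. This proves \eqref{eq:law}.

\subsection*{The change of variables}
By \eqref{eq:defg}, $x+\sigma g=x^\#+\tau v$. As $v$ is a certificate, this says that $x^\#=\soft(x+\sigma g,\tau\w)$.

Next we show that $g$ determines $(I,\varsigma,\xi,\zeta,\theta)$. Suppose that two admissible triples $(h,v,\theta)$ and $(h',v',\theta')$, with possibly different supports and signs, give the same $g$. Order them so that $\|x+h'\|_{1,\w}\le\|x+h\|_{1,\w}$. Since $v$ is a subgradient of $\|\cdot\|_{1,\w}$ at $x+h$, we have $\langle v,h'\rangle=\langle v,h'-h\rangle\le0$. With hats denoting unit vectors,
$$
\sqrt n=\langle g,\hat h'\rangle=\sqrt n\,\langle\hat h,\hat h'\rangle+\theta\langle v,\hat h'\rangle\le\sqrt n\,\langle\hat h,\hat h'\rangle.
$$
Thus $\hat h=\hat h'$ and $\theta v=\theta'v'$. Both $v$ and $v'$ have $\max_j|v(j)|/\w_j=1$, so $\theta=\theta'$ and $v=v'$. The vector $v$ determines $I$ and $\varsigma$. Then $h=h'$, because both equal $-x_{I^c}\ne0$ on $I^c$.

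Multiplying \eqref{eq:law} by the conditional density of $\theta$, we see that $(\xi,\zeta,\theta)$ has density
\begin{equation}\label{eq:joint}
\frac{2^{(n+1)/2}\Gamma(\frac{n+1}2)}{(2\pi)^{N/2}}\cdot\frac{\theta^dJ}{\|h\|_2^{n+1}}\,e^{-\theta^2\|v\|_2^2/2}
\end{equation}
with respect to $\delta(\langle h,v\rangle)\,d\xi\,d\zeta\,d\theta$. To compute the Jacobian, introduce a free variable $\nu>0$ and consider the map
$$
(\xi,\zeta,\theta,\nu)\longmapsto\big(\nu h+\theta v,\ \nu\|h\|_2,\ \langle h,v\rangle\big).
$$
The derivative of $\nu h+\theta v$ with respect to $(\xi,\zeta)$ is diagonal, with $n$ entries $\nu$ and $d$ entries $\theta$. At points where $\langle h,v\rangle=0$, its Schur complement in the full derivative is
$$
\begin{pmatrix}-q/\|h\|_2&\|u\|_2^2/\|h\|_2\\[2pt] q/\theta-\|b\|_2^2/\nu&\ -q/\nu-\|u\|_2^2/\theta\end{pmatrix},
$$
with determinant $J/(\nu\|h\|_2)$. Using $\nu\|h\|_2$ as a variable in place of $\nu$ divides the Jacobian by $\|h\|_2$. We now fix $\nu\|h\|_2=\sqrt n$. It follows that $(\xi,\zeta,\theta)\mapsto(g,\langle h,v\rangle)$ has Jacobian
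$$
\frac{\nu^{n-1}\theta^dJ}{\|h\|_2^2}=n^{(n-1)/2}\,\frac{\theta^dJ}{\|h\|_2^{n+1}}.
$$
Divide \eqref{eq:joint} by this and use $\|g\|_2^2=n+\theta^2\|v\|_2^2$. By the injectivity shown above, on the event $x^\#\neq x$ the density of $g$ is at most the standard Gaussian density multiplied by
$$
2^{(n+1)/2}\,\Gamma(\tfrac{n+1}2)\,n^{-(n-1)/2}e^{n/2}\le2\sqrt{\pi n}\le4\sqrt n.
$$
Here we used Stirling's inequality in the form $\Gamma(t+\frac12)\le\sqrt{2\pi}\,(t/e)^t$. This proves \eqref{eq:dom}.

\section{Proof of Theorem \ref{thm:entry} and Proposition \ref{prop:level}}\label{app:entry}
We may assume throughout that $x^\#\ne x$. Let $I=\supp(x^\#)$, so that $|I|=n$.

\subsection*{The entrywise bound}
Let $t=3\sqrt{\log N}$. By \eqref{eq:dom}, the probability that $\|g\|_\infty>t$ is at most $4\sqrt n\,Ne^{-t^2/2}\le1/N$. Suppose that $\|g\|_\infty\le t$. Since $\theta v=g-h/\sigma$,
$$
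\theta\sqrt n\,\bar\w\le\theta\|v_I\|_2\le\|g_I\|_2+\sqrt n\le(t+1)\sqrt n.
$$
Therefore $|h(j)|\le\sigma(t+\theta\w_j)\le\sigma(t+1)(1+\w_j/\bar\w)$. For $N\ge3$ we have $t+1\le4\sqrt{\log N}$, which gives \eqref{eq:entry}. For $N=2$, \eqref{eq:entry} is trivial. Condition \eqref{eq:mild} follows by combining \eqref{eq:entry} for unit weights with Theorem~\ref{thm:Woj} and \eqref{eq:gap}.

\subsection*{The threshold}
Changing the signs of columns of $A$, we may assume that $x\ge0$. Let $W=\{j:\w_j<1\}$ and fix a small $\varepsilon>0$. A standard Gaussian scalar satisfies $\mathbb E(|\gamma|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. By Gaussian concentration and \eqref{eq:dom}, for any fixed set $G$ and any fixed $t\ge0$,
\begin{equation}\label{eq:conc}
\|(|g_G|-t)_+\|_2\le\sqrt{|G|}\,e^{-t^2/4}+\varepsilon\sqrt n
\end{equation}
outside an event of probability $4\sqrt n\,e^{-\varepsilon^2n/2}$. We impose \eqref{eq:conc} for $t\in\{0,\theta_*/3,\theta_*+\varepsilon\}$ and for the following sets: $W$, the set of all indices, and all sets $\{j\notin W:x(j)\ge a\}$. These are $O(N)$ conditions. In particular, for large $n$,
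\begin{equation}\label{eq:over}
\|(|g|-\theta_*-\varepsilon)_+\|_2\le\sqrt n\,e^{-\varepsilon\theta_*/2}+\varepsilon\sqrt n\le2\varepsilon\sqrt n.
\end{equation}
We also require that more than $n$ indices have $g(j)>\theta_*-\varepsilon$. For a standard Gaussian vector, this count is binomial with mean of order $ne^{\varepsilon\theta_*}/\theta_*\gg n$, so Chernoff's bound and \eqref{eq:dom} apply. Since $\log N=o(n)$, all our requirements hold outside an event of probability $e^{-cn}$.

If $\theta<\theta_*-\varepsilon$, then $\soft(x+\sigma g,\tau\w)$ has more than $n$ nonzero entries, which is impossible. In the other direction, the set $I'=I\setminus W$ has at least $n/2$ elements, and \eqref{eq:over} gives
$$
\theta\sqrt{|I'|}\le\|g_{I'}\|_2+\sqrt n\le(\theta_*+\varepsilon)\sqrt{|I'|}+3\sqrt n.
$$
Hence $\theta_*-\varepsilon\le\theta\le\theta_*+6$, which is the first claim.

Now define
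$$
\mu_j=\frac{x(j)}\sigma,\qquad Q=\sum_j\min(\mu_j,\theta\w_j)^2=\theta^2F_\w(\tau),\qquad D=\frac{x^\#-\soft(x,\tau\w)}\sigma.
$$
We have $\|x-\soft(x,\tau\w)\|_2=\sigma\sqrt Q$ and $\|h\|_2=\sigma\sqrt n$. Therefore
\begin{equation}\label{eq:Qn}
|\sqrt Q-\sqrt n|\le\|D\|_2.
\end{equation}
Always $|D(j)|\le|g(j)|$. If $j\notin W$ and $\mu_j\le\theta$, then $|D(j)|\le(|g(j)|+\mu_j-\theta)_+$, and $D(j)=0$ unless $j\in I$. We bound the norm of $D$ on four groups of indices.
\begin{enumerate}
\item On $W$, it is at most $\sqrt{b_n}+\varepsilon\sqrt n$.
\item There are at most $4Q/\theta^2$ indices $j\notin W$ with $\mu_j\ge\theta/2$. They contribute at most $2\sqrt Q/\theta+\varepsilon\sqrt n$.
\item The indices $j\notin W$ with $\varepsilon\le\mu_j<\theta/2$ lie in the set $\{j\notin W:\mu_j\ge\varepsilon\}$, which has at most $Q/\varepsilon^2$ elements. They satisfy $|D(j)|\le(|g(j)|-\theta_*/3)_+$, so they contribute at most $\varepsilon^{-1}\sqrt Q\,e^{-\theta_*^2/36}+\varepsilon\sqrt n$.
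\item The remaining indices satisfy $|D(j)|\le3\varepsilon\mathbf 1_I(j)+(|g(j)|-\theta_*-\varepsilon)_+$. By \eqref{eq:over}, they contribute at most $5\varepsilon\sqrt n$.
\end{enumerate}
Thus $\|D\|_2\le8\varepsilon\sqrt n+o(\sqrt n+\sqrt Q)$, uniformly in $x$ and $\w$. Together with \eqref{eq:Qn}, this gives $Q=(1+O(\varepsilon))n$ and $\|D\|_2^2=O(\varepsilon^2)n$. Since $n/\theta^2=(1+o(1))k_*$ and $\sigma=\tau/\theta$, the other two claims follow when $\varepsilon$ is small enough.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Here all weights equal $1$, and we again assume that $x\ge0$. As $x$ has more than $n$ nonzero entries, $x^*\neq x$ almost surely. Put $\sigma_*=\tau_*/\theta_*$, so that $\tau_s=\tau_*+\sigma_*\sqrt{2\log s}$.

By regularity, the entries with $x(j)\le(1-c)\tau_*$ contribute at least $ck_*$ to $F_\w(\tau_*)$. Their contribution to $F_\w(t)$ is proportional to $t^{-2}$ for $t\ge(1-c)\tau_*$, and all other terms are nonincreasing in $t$. So $F_\w(\tau)\sim k_*$ forces $\tau\sim\tau_*$. Proposition~\ref{prop:level} now gives
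\begin{equation}\label{eq:params}
\theta\sim\theta_*,\qquad\tau\sim\tau_*,\qquad\sigma\sim\sigma_*.
\end{equation}
It also gives, for every fixed $\varepsilon>0$,
\begin{equation}\label{eq:most}
k_*^{-1}\,\big|\{j:|x^*(j)-\soft(x(j),\tau_*)|>\varepsilon\tau_*\}\big|\to0\quad\text{in probability}.
\end{equation}
The next lemma shows that on the large entries, $g$ may be replaced by an exactly Gaussian vector.

\begin{lemmabf}\label{lem:head}
Let $x\ge0$ be regular and let $|S|=s$ with $s/\log n\to\infty$. Suppose that $x(j)\ge(1+\eta)\tau_s$ on $S$. Then, on an enlarged probability space, there are a standard Gaussian vector $\gamma\in\R^S$ and random numbers $\tilde\tau\sim\tau_*$ and $\tilde\sigma\sim\sigma_*$ such that, with probability tending to one,
$$
x^*(j)=x(j)-\tilde\tau+\tilde\sigma\gamma(j)\ge\eta\tau_s/2\qquad\text{for all }j\in S.
$$
\end{lemmabf}

\noindent\emph{Proof.} We use the fact that the certificate conditions involve only the signs of the solution \cite{Fuchs}. Let $B=2\sigma_*\sqrt n$ and $x'=x+B\mathbf 1_S$. This signal is regular and has the same level $\tau_*$. Let $h',v',g',\sigma',\tau'$ be the quantities attached to $x'$. By \eqref{eq:params}, the event $\mathcal E=\{\|h'\|_2<B\}$ has probability tending to one. On $\mathcal E$, the minimizer $x'+h'$ is positive on $S$, so that
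$$
v'(j)=1\quad\text{and}\quad h'(j)=\sigma'g'(j)-\tau'\qquad(j\in S).
$$

Let $U$ be an orthogonal map that fixes $\mathbf 1_S$ and every coordinate outside $S$. On $\mathcal E$, the vector $Uh'$ lies in the null space of $AU^T$, and $Uv'=v'$ lies in its row space. Moreover, $v'$ certifies $x'+Uh'$, since this vector is still positive on $S$. Hence replacing $A$ by $AU^T$ replaces $h'$ by $Uh'$. The same argument applies to $U^T$, and $AU^T$ has the law of $A$. So the law of $h'$ given $\mathcal E$ is invariant under all such $U$.

Let $P$ be the projection of $\R^S$ on the vectors with zero sum. Given $\mathcal E$, the direction of $Ph'_S$ is therefore uniform on the unit sphere of the range of $P$. Outside $\mathcal E$, replace it by an independent uniform direction. Multiply it by an independent chi variable with $s-1$ degrees of freedom, and add an independent standard Gaussian multiple of $\mathbf 1_S/\sqrt s$. The result $\gamma$ is a standard Gaussian vector. With bars denoting averages over $S$, on $\mathcal E$ we have $h'(j)=\tilde\sigma\gamma(j)-\tilde\tau$ for $j\in S$, where
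$$
\tilde\sigma=\sigma'\,\frac{\|Pg'_S\|_2}{\|P\gamma\|_2},\qquad\tilde\tau=\tau'-\sigma'\bar g'+\tilde\sigma\bar\gamma.
$$
By Gaussian concentration and \eqref{eq:dom}, outside an event of probability $O(n^{-1/2})$,
$$
|\bar g'|\le\sqrt{2\log n/s}\qquad\text{and}\qquad\big|\,\|Pg'_S\|_2-\sqrt s\,\big|\le2+\sqrt{2\log n}.
$$
Hence $\tilde\sigma\sim\sigma_*$ and $\tilde\tau\sim\tau_*$.

With probability tending to one, $\min_j\gamma(j)\ge-\sqrt{2\log s}$, and so $x(j)+h'(j)\ge\eta\tau_s/2$ on $S$. Then $x+h'$ has the same signs as $x'+h'$. It is feasible for the signal $x$ and is certified by $v'$. Therefore $x^*=x+h'$. \hfill$\square$

\medskip
\noindent\emph{Part (a).} By the lemma, $x^*(j)\ge\eta\tau_*/2$ on $S$. By \eqref{eq:most} and regularity, with probability tending to one, fewer than $k_*$ entries of $x^*$ are this large in magnitude. So $S\subseteq\wT_k$ for all $k\ge k_*$.

\medskip
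\noindent\emph{Part (b).} We may assume that $s\le n$, since $x^*$ has $n$ nonzero entries. Let
$$
\theta_1=(1-\eta/2)\theta_*,\qquad t_1=(1-\eta/2)\sqrt{2\log s}.
$$
For $j\in S$, put $z_j=x(j)/((1-\eta)\tau_s)\in[0,1]$. Then $x(j)/\sigma=\mu z_j$ with $\mu=(1-\eta)\tau_s/\sigma$. By \eqref{eq:params}, with probability tending to one, $\mu\le\theta_1+t_1$ and $\theta\ge\theta_1+1$.

Fix an integer $l\in[0,\theta_1+t_1]$ and let $t=(lz_j-\theta_1)_+\le t_1$. If a standard Gaussian variable $\gamma(j)$ lies in $[-t-1,-t]$, then $|lz_j+\gamma(j)|\le\theta_1$. For large $n$, this has probability at least
$$
(2\pi)^{-1/2}e^{-(t_1+1)^2/2}\ge s^{-1+\eta/2}.
$$
There are at most $n$ values of $l$. By \eqref{eq:dom}, outside an event of probability $4n^{3/2}\exp(-s^{\eta/2})\to0$, every $l$ admits an index $j\in S$ with $|lz_j+g(j)|\le\theta_1$. Taking $l=\lfloor\mu\rfloor$ gives $|x(j)/\sigma+g(j)|\le\theta$. Hence $x^*(j)=0$.

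\section{Proof of Theorems \ref{thm:power} and \ref{thm:reweight}}\label{app:power}
We take $x(j)=j^{-p}$. Statements involving $o(\cdot)$ and random quantities are meant in probability. If $t\to\infty$ and $t=o(N)$, then
\begin{equation}\label{eq:Fpower}
\sum_{j\le N}\min\big((t/j)^{2p},1\big)=\frac{2p}{2p-1}\,t\,(1+o(1)).
\end{equation}
Hence $\tau_*\sim K^{-p}$. The signal is regular because $K/k_*$ is a constant less than $1$. For $s$ of order $K$, we have $\log s/L\to\lambda^2$, and so $\tau_s\sim(1+\lambda)\tau_*$.

The failure probability in Proposition~\ref{prop:level} is exponentially small. This allows us to treat many weight vectors at once, and so to handle weights that depend on $A$.

\begin{lemmabf}\label{lem:accuracy}
Let $0\le K'<K''$ be constant multiples of $k_*$. Let $\mathcal W$ be a deterministic family of $e^{o(n)}$ weight vectors. Suppose that, uniformly in $\w\in\mathcal W$, all but $o(k_*)$ indices $j>K'$ have $\w_j=1$, and
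$$
\sum_j(1-\w_j^2)=\frac{2p}{2p-1}K''-k_*+o(k_*).
$$
Let $K'\le k\le n$ with $\liminf k/k_*>0$. Then, uniformly in $\w\in\mathcal W$,
$$
|\supp(x^\#_k)\cap T_0|\sim\min(k,K'')\qquad\text{and}\qquad\|x^\#-x\|_2^2\sim k_*(K'')^{-2p}.
$$
\end{lemmabf}

\noindent\emph{Proof.} By a union bound, for each fixed $\eta$ the conclusions of Proposition~\ref{prop:level} hold for all $\w\in\mathcal W$ simultaneously, with probability tending to one. Each $\w$ has its own $g,\sigma,\theta,\tau$. For $t\ge K'$ of order $k_*$, \eqref{eq:Fpower} gives
$$
F_\w(t^{-p})=k_*+\frac{2p}{2p-1}(t-K'')+o(k_*).
$$
Since $F_\w$ is monotone, $\tau\sim(K'')^{-p}$. Then $\|h\|_2^2=n\tau^2/\theta^2\sim k_*(K'')^{-2p}$. Also, apart from $o(k_*)$ indices, $x^\#(j)=\soft(x(j),\tau\w_j)+o(\tau)$.

For the lower bound, let $k'=\min(k,K'')$ and fix $\eta\in(0,1)$. Apart from $o(k_*)$ indices,
$$
|x^\#(j)|\ge((1-\eta)k')^{-p}-\tau-o(\tau)\ \text{ if }j\le(1-\eta)k',\qquad
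|x^\#(j)|\le(k')^{-p}-\tau+o(\tau)\ \text{ if }j>k'.
$$
The two bounds differ by at least a fixed multiple of $\tau$. Consider the indices where $|x^\#(j)|$ exceeds their midpoint. There are at most $k'+o(k_*)$ of them, so all but $o(k_*)$ belong to $\supp(x^\#_k)$. They include all but $o(k_*)$ of the first $(1-\eta)k'$ indices. As $\eta$ is arbitrary, the lower bound follows.

For the upper bound, it suffices to show that $x^\#$ has only $o(k_*)$ nonzero entries with $(1+\eta)K''<j\le n$ and $\w_j=1$. Each such index has $|g(j)|>\theta-x(j)/\sigma\ge2a\theta_*$ for a constant $a=a(\eta)>0$. Apply \eqref{eq:conc} with $G=\{1,\dots,n\}$ and $t=a\theta_*$, again with a union bound over $\mathcal W$. The number of these indices is then at most $4\varepsilon^2n/(a\theta_*)^2=4\varepsilon^2k_*/a^2$, and $\varepsilon$ is arbitrary. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:power}}
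Passing to subsequences, we may assume that $k/K\to\kappa\in[0,\infty]$, and that $k$ is constant or tends to infinity.

\medskip
\noindent\emph{Parts (a) and (b) for $\kappa=0$.} By Theorem~\ref{thm:entry} and \eqref{eq:params}, with probability tending to one,
\begin{equation}\label{eq:sup}
\|x^*-x\|_\infty\le8\sigma\sqrt{\log N}=O(\tau_*)=o(k^{-p}).
\end{equation}
By \eqref{eq:gap}, $s_k\sim k$. This implies $\alpha_k\sim1$.

\medskip
\noindent\emph{Parts (a) and (b) for $\kappa>0$.} Part (a) is Lemma~\ref{lem:accuracy} with unit weights, $K'=0$ and $K''=K$. For (b), let $\kappa'=\min(\kappa,1)$. By \eqref{eq:most}, the $k$th largest magnitude $\ell$ of the entries of $x^*$ satisfies
$$
\ell=\big((\kappa')^{-p}-1+o(1)\big)\tau_*.
$$
Put $\bar a=((\kappa')^{-p}+\lambda)^{-1/p}$ and $a_*=(1+\lambda)^{-1/p}\ge\bar a$. We must show that $s_k\sim\bar aK$.

For any constant $a\in(0,a_*)$, Lemma~\ref{lem:head} applies to $S=\{j\le aK\}$. It gives $x^*(j)\ge(a^{-p}-1-\lambda-o(1))\tau_*$ on $S$. If $a<\bar a$, this exceeds $\ell$, and so $s_k\ge\lfloor aK\rfloor$.

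For the converse, suppose first that $\kappa'<1$, and choose $\bar a<a'<a<a_*$. The minimum of $\gamma(j)$ over $a'K\le j\le aK$ is $-(1+o(1))\sqrt{2\log n}$. At the index where it is attained,
$$
0<x^*(j)\le\big((a')^{-p}-1-\lambda+o(1)\big)\tau_*<\ell,
$$
so $s_k<aK$. If $\kappa'=1$, then $\bar a=a_*$. Choose $a_*<a'<a$ and apply Theorem~\ref{thm:sharp}(b) to $\{a'K\le j\le aK\}$. Again $s_k<aK$. In both cases $a$ can be taken arbitrarily close to $\bar a$.

\medskip
\noindent\emph{Part (c).} Apply Lemma~\ref{lem:head} to $S=\{j\le a_*K/2\}$. By \eqref{eq:sup}, the entries of $x^*$ outside $S$ are $O(\tau_*)$, while the first $k$ entries are much larger. So $\wT_k$ consists of the indices of the $k$ largest numbers
$$
Y_j=j^{-p}+\tilde\sigma\gamma(j),\qquad j\in S.
$$
Let $t=(k+\frac12)^{-p}$ and define
$$
Z^-=|\{j\le k:Y_j\le t\}|,\qquad Z^+=|\{j\in S:j>k,\ Y_j>t\}|.
$$
The set $\{j\in S:Y_j>t\}$ either contains $\wT_k$ or is contained in it. In both cases, the number of errors $k(1-\alpha_k)$ lies between $Z^-$ and $Z^+$.

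For fixed $\gamma$, both counts are nondecreasing in $\tilde\sigma$. Since $\tilde\sigma\sim\sigma_*$, it is enough to study them with $\tilde\sigma$ replaced by $a\sigma_*$, for constants $a$ close to $1$. They are then sums of independent Bernoulli variables with means $\bar\Phi(d_j)$, where $\bar\Phi$ is the Gaussian tail function and $d_j=|j^{-p}-t|/(a\sigma_*)$. Let
$$
b=a\sigma_*k^{p+1}/p\sim a\sqrt{2\pi}\,k\Delta_k,
$$
and note that $b=o(k)$. For $j>2k$, we have $d_j\gtrsim(K/k)^p\sqrt L\gg\sqrt{\log n}$, so these indices contribute $o(1)$ to the means. For $j\le2k$, the mean value theorem gives $d_j\ge2^{-p-1}|j-k-\frac12|/b$.

If $b\to0$, both means therefore tend to zero, and $\wT_k=T_0$ with probability tending to one. If $b\to\infty$, then $d_j\sim|j-k-\frac12|/b$ for $|j-k|=O(b)$. By dominated convergence, both means are asymptotic to
$$
b\int_0^\infty\bar\Phi(z)\,dz=\frac b{\sqrt{2\pi}}\sim a\,k\Delta_k.
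$$
The variances are at most the means, so $Z^\pm\sim a\,k\Delta_k$. Letting $a\to1$ from both sides completes the proof.

\subsection*{Proof of Theorem \ref{thm:reweight}}
We show by induction that all but $o(k_*)$ of the $\lfloor K_r\rfloor$ largest entries of $x^{(r)}$ have index at most $K_r$. For $r=0$, this is Theorem~\ref{thm:power}(a).

Assume it for $r$. There is then a deterministic sequence $\varepsilon_n\to0$ such that, with probability tending to one, at most $\varepsilon_nk_*$ of these indices exceed $K_r$. Let $\mathcal W$ consist of all weight vectors that can be built, as in Section~\ref{sec:reweight}, from a set of $\lfloor K_r\rfloor$ indices with this property. Since $k_*=o(n)$ and $k_*\log N=O(n)$,
$$
|\mathcal W|\le(m+1)^{K_r}(mN+1)^{\varepsilon_nk_*}=e^{o(n)}.
$$
By \eqref{eq:recursion}, $K_r<K_{r+1}$ are constant multiples of $k_*$, and every $\w\in\mathcal W$ satisfies
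$$
\sum_j(1-\w_j^2)=(1-\omega^2)K_r+O(1)=\frac{2p}{2p-1}K_{r+1}-k_*+O(1).
$$
So Lemma~\ref{lem:accuracy} applies with $K'=K_r$ and $K''=K_{r+1}$. Its conclusion is uniform over $\mathcal W$, and therefore holds for the weights that were actually chosen from $x^{(r)}$. This proves the theorem for $x^{(r+1)}$. The choice $k=\lfloor K_{r+1}\rfloor$ completes the induction.

\end{document}
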